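# How Large Must the Subspace Be? A Sharp Stability Threshold for Subspace Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SSF method of Zhu, Huang, Xu and Li runs drift-corrected local steps in a random $r$-dimensional subspace of $\mathbb R^d$. Its analysis requires a whole round of local work to amount to less than one ordinary gradient step. We ask how large $r$ must be for long local training to be safe. For quadratic clients with at most $k$ large Hessian eigenvalues each, such as weakly regularized least squares with $k$ samples per client, the answer is $2k$, up to an additive constant. In high dimension, SSF with server averaging converges under arbitrary heterogeneity if $r\ge 2k+7$. It can diverge in mean square if $4\le r\le 2k$, even on problems where a smaller subspace converges. For ridge regression with condition number $\kappa$ and $3k+10\le r\le d/32$, SSF needs $\widetilde{\mathcal O}(\sqrt{\kappa d/r}+d/r)$ rounds. We prove a matching lower bound on its rate.

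## 1 Introduction

Federated learning saves communication in two main ways. Clients can take many local steps between synchronizations, using control variates to correct the drift caused by heterogeneous data [2, 3]. They can also confine their updates to a low-dimensional subspace, which shortens each message [9, 10]. SSF [1] does both. It draws a shared subspace in each round and updates the model and the control variates there, leaving their orthogonal components untouched.

The existing theory does not show that local steps speed up optimization in this setting. Let $\tau=\eta_lK$ be the *local horizon*, the local stepsize times the number of local steps. Let $L$ be the smoothness constant and $\rho=r/d$. Theorem 1 of [1] assumes $\tau L\le\sqrt{\rho/K}/24$. In that range the local gradients barely change during a round, so local steps mainly average noise.

We study the regime $\tau L\gg1$ and ask which subspace dimensions can support it. One might guess that $r$ must be comparable to $d$, or that it suffices for each client to be able to fit its own data inside the subspace. Both guesses are wrong. Suppose that the clients are $\mu$-strongly convex quadratics, and that each Hessian has at most $k$ eigenvalues above a level $\ell$. Our contributions are the following.

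- **Stability above $2k$.** If $r\ge2k+7$, $d$ is large and $\tau\ell$ is small, SSF converges linearly however large $\tau L$ is (Theorem 1). The condition is explicit and involves neither the number of clients nor their similarity.
- **Divergence up to $2k$.** For every $4\le r\le2k$ this statement fails, already on a separable problem (Theorem 2). On the same problem, both a much smaller subspace and the full space are stable.
- **A tight accelerated rate.** For $3k+10\le r\le d/32$, SSF needs $\widetilde{\mathcal O}(\sqrt{\kappa/\rho}+\ell/(\rho\mu))$ rounds, where $\kappa=L/\mu$ (Corollary 1). No constant tuning with $\eta_l\le1/L$ improves either term, and the horizons allowed in [1] need $\Omega(\kappa)$ rounds (Theorem 3).

## 2 Related Work

### 2.1 Local Training and Data Heterogeneity

SCAFFOLD [2] introduced the control variates used by SSF. ProxSkip [3] showed that corrected local steps can reduce the round complexity to $\widetilde{\mathcal O}(\sqrt\kappa)$. Later analyses of SCAFFOLD treat stochastic gradients [4] and Hessian similarity [5]. In all of these, clients move in the full space.

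### 2.2 Communication Compression

CompressedScaffnew [6] combines local training with uplink compression. BiCoLoR [7] compresses both directions, and with $r$ shared coordinates per message its bound is $\widetilde{\mathcal O}(\sqrt\kappa/\rho+\rho^{-2})$ rounds for general smooth strongly convex losses. Both take full-dimensional local steps. CORE [8] combines shared Gaussian sketches with momentum. For linear regression with global Hessian eigenvalues $\lambda_j$, it reports a total communication of $\widetilde{\mathcal O}(\sum_j\sqrt{\lambda_j/\mu})$.

### 2.3 Subspace and Sketching Methods

The analyses of FedSub [9] and FedSLoP [10] also use short horizons. For a single Hessian, sketched exact solves are well understood [11, 12], and our bound on $W_i$ in Lemma 3 is a finite-step analogue of the expected-projection bounds in [11]. Early-stopped sketched solves are studied in [13], with a common Hessian and independent sketches. The inverse-Wishart factor $k/(r-k-1)$ behind our threshold is familiar from randomized linear algebra [14, 15].

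### 2.4 Positioning of This Work

Here the sketch is common to all clients, the Hessians differ, and errors feed back through the control variates. To our knowledge, no stability threshold was known for such a system. On ridge regression with $3k+10\le r\le d/32$, our rate improves the local-training bound $\sqrt\kappa/\rho$ to $\sqrt{\kappa/\rho}$. It does not improve on the total communication of the momentum method in [8].

The proofs adapt two classical ideas. Lemma 1 is a covariance version of the firm nonexpansiveness of Douglas–Rachford splitting [16]. Lemma 2 applies the leave-one-out method of random matrix theory to a whole local trajectory.

## 3 Methodology

### 3.1 Problem setup and algorithm

We minimize $F=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$. In round $t$, the shared matrix $P_t\in\mathbb R^{r\times d}$ has orthonormal rows, and $\mathcal P_t=P_t^\top P_t$. We analyze Algorithm 1 of [1] without modification. In ambient coordinates, with $y_i^{t,0}=x^t$ and $c^t=\frac1N\sum_ic_i^t$, it reads

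$$
\begin{aligned}
y_i^{t,s+1}&=y_i^{t,s}-\eta_l\mathcal P_t\,(g_i^{t,s}-c_i^t+c^t),\qquad s=0,\dots,K-1,\\
c_i^{t+1}&=(I-\mathcal P_t)c_i^t+\tfrac1K\mathcal P_t\textstyle\sum_sg_i^{t,s},\\
x^{t+1}&=x^t+\tfrac{\eta_g}{N}\textstyle\sum_i(y_i^{t,K}-x^t).
\end{aligned}
$$

Here $g_i^{t,s}$ is a stochastic gradient of $F_i$ at $y_i^{t,s}$. The choice $\eta_g=1$, used in the matrix-regression experiments of [1], is plain server averaging.

### 3.2 Intuition

Suppose a client has unit-variance errors in $k$ high-curvature coordinates. Long local training removes them by the shortest suitable move inside the subspace. That move adds variance about $k/(r-k-1)$ to each remaining coordinate. If those coordinates matter to other clients, the errors are passed on with this gain, which exceeds one when $r\le2k$. This heuristic ignores the control variates, which the proofs below account for.

## 4 Theory

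### 4.1 Assumptions

**Assumption 1 (Spectrum).** Each $F_i$ is quadratic, with Hessian $\mu I\preceq A_i\preceq LI$. At most $k$ eigenvalues of $A_i$ exceed $\ell$, where $0<\mu\le\ell\le L$.

**Assumption 2 (Noise).** Given $P_t$ and everything before local step $s$ of round $t$, the errors $g_i^{t,s}-\nabla F_i(y_i^{t,s})$ are centered, independent across clients, and have second moment at most $\sigma^2$.

**Assumption 3 (Uniform subspace).** Each $P_t$ is Haar distributed and independent of the past.

Ridge regression with $k$ samples per client satisfies Assumption 1 with $\ell=\mu$. The clients' eigenvectors are unrelated, so the pooled data may have full rank. Assumption 3 describes the subspace produced by the Gaussian QR construction in [1]. Throughout, $0<\eta_l\le1/L$.

### 4.2 Notation and elementary facts

Put $h=1/K$ and $B_i=\tau A_i$, so that $0\prec B_i\preceq KI$. For $m\in[0,K]$ define
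$$\phi(m)=h\sum_{s<K}(1-hm)^s,\qquad\psi(m)=m\phi(m)=1-(1-hm)^K.$$
Extend $\psi$ by $1$ on $[K,\infty)$. Then $\phi$ is nonincreasing, and $\psi$ is nondecreasing and concave. The sequence $(1-hm)^s$ is nonincreasing and convex in $s$, so $1-\psi\le\phi\le1-\frac{1-h}2\psi$. Hence
$$\frac1{1+m}\le\phi(m)\le\min\Big\{\frac1m,\ \frac1{1+(1-h)m/2}\Big\}.\tag{1}$$

For Haar $P$, let
$$S_i=P^\top\phi(PB_iP^\top)P,\quad W_i=\mathbb ES_i,\quad\Gamma_i=(I+B_i)W_i^{-1},\quad V_i=\mathbb E[S_i\Gamma_iS_i].$$
By invariance under sign changes, $W_i\succ0$, $\Gamma_i$ and $V_i$ are diagonal in an eigenbasis of $B_i$. Dropping the index denotes the block-diagonal matrix on $(\mathbb R^d)^N$. The projector $J$ replaces every block by the average of the blocks.

We use the association inequalities of Chebyshev and Harris [17, §2.10]. They state that if $f,g$ are coordinatewise monotone functions of independent real random variables, then $\mathbb Efg\le\mathbb Ef\,\mathbb Eg$ when one is nondecreasing and the other nonincreasing. The inequality reverses when both have the same direction. We also use standard facts on Wishart matrices [18, Ch. 3], stated where needed.

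### 4.3 One-round covariance identity

**Lemma 1.** Let $v_i^t=\nabla F_i(x^t)-c_i^t+c^t$, whose average over $i$ is $\nabla F(x^t)$. Let $Q=I-J+\eta_gBJ$. Then
$$v^{t+1}=(I-QS)v^t-Qn^t,\tag{2}$$
where $S$ is built from $P_t$, $\mathbb E[n^t\mid v^t,P_t]=0$, and $\mathbb E\,n^tn^{t\top}\preceq(\sigma^2/K)I$. If $\eta_g=1$, the map $\mathcal T(X)=\mathbb E[(I-QS)X(I-QS)^\top]$ satisfies
$$\mathcal T(\Gamma)=\Gamma-2B-Q(2I-V)Q^\top.\tag{3}$$

*Proof.* Unrolling the local steps gives $y_i^{t,K}-x^t=-\tau\Delta_i$, where $\Delta_i=S_iv_i^t+n_i^t$ and
$$n_i^t=h\sum_{s<K}P_t^\top(I-hP_tB_iP_t^\top)^{K-1-s}P_t\big(g_i^{t,s}-\nabla F_i(y_i^{t,s})\big).$$
The matrices in this sum are contractions, so Assumption 2 gives the claims on $n^t$.

Summing the local updates shows that $c_i^{t+1}=c_i^t+\Delta_i-\mathcal P_tc^t$. With $\bar\Delta$ the average of the $\Delta_i$, the difference $c_i-c$ therefore changes by $\Delta_i-\bar\Delta$. The gradient $\nabla F_i(x)$ changes by $-\eta_gB_i\bar\Delta$. This proves (2).

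For $\eta_g=1$, direct multiplication gives
$$QQ^\top=I-J+BJB,\qquad Q(I+B)+(I+B)Q^\top=2QQ^\top+2B.$$
Since $W\Gamma=\Gamma W=I+B$ and $\mathbb E[S\Gamma S]=V$, expanding $\mathcal T(\Gamma)$ gives (3). ∎

The map $\mathcal T$ preserves the semidefinite order. So with exact gradients, **SSF converges linearly in mean square whenever $V_i\preceq2I$ for every $i$**. This condition concerns one client at a time.

### 4.4 Removing one coordinate

In this subsection and the next we fix a client and drop its index. We take $B=\operatorname{diag}(b_1,\dots,b_d)$ and $W=\operatorname{diag}(w_1,\dots,w_d)$, with $r<d$. Fix $j$ and write $b=b_j$.

Realize the subspace as the row space of an $r\times d$ standard Gaussian matrix. Let $g$ be its $j$th column and $G$ the remaining columns. Put
$$P'=(GG^\top)^{-1/2}G,\qquad\xi=(GG^\top)^{-1/2}g.$$
With coordinate $j$ listed last, the subspace is $\{(P'^\top\zeta,\xi^\top\zeta):\zeta\in\mathbb R^r\}$. The matrix $P'$ is Haar and independent of $\xi$. The vector $\xi$ is distributed as a standard Gaussian vector divided by an independent $\chi_{d-r}$ variable. Writing $\nu=\|\xi\|^2$, we have $\mathcal P_{jj}=\nu/(1+\nu)$.

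Primes denote objects in dimension $d-1$, with coordinate $j$ deleted. Let $m_1\le\dots\le m_r$ be the eigenvalues of $M'=P'B'P'^\top$. In its eigenbasis, let $\xi_a$ be the coordinates of $\xi$, and $p_{la}$ those of the $l$th column $p_l$ of $P'$. By isotropy, $(\xi_a)_a$ has the law of $\xi$ and is independent of $P'$. Also,
$$S'_{ll}=\sum_ap_{la}^2\phi(m_a),\qquad(S'^2)_{ll}=\sum_ap_{la}^2\phi(m_a)^2.$$

Let $S^{(0)}=0$ and $S^{(s+1)}=S^{(s)}+h\mathcal P(I-BS^{(s)})$. These matrices are symmetric, and $S^{(K)}=S$. Define
$$z_s=S^{(s)}_{jj},\qquad\alpha_s=1-bz_s,\qquad\theta_s=\alpha_s-K(z_{s+1}-z_s),\qquad f_s(m)=h\sum_{u<s}(1-hm)^{s-1-u}\theta_u.$$

Finally, let $\pi$ be the spectral measure of $B^{1/2}\mathcal PB^{1/2}$ at $e_j$. It is a probability measure on $[0,K]$ with mean $b\mathcal P_{jj}$. The singular value decomposition of $PB^{1/2}$ gives
$$\alpha_s=\int(1-hm)^sd\pi,\qquad bS_{jj}=\int\psi\,d\pi,\qquad b(S^2)_{jj}=\int\psi\phi\,d\pi.\tag{4}$$

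**Lemma 2.**

1. We have $z_s=\sum_a\xi_a^2f_s(m_a)$, and $S^{(s)}_{lj}=\sum_ap_{la}\xi_af_s(m_a)$ for $l\ne j$. The functions $f_s$ do not depend on the signs of the $\xi_a$.
2. The sequence $\alpha_s$ is nonincreasing, and $0\le\theta_s\le\alpha_s\le1$.
3. With $P'$ and $\xi/\|\xi\|$ fixed, $S_{jj}/\nu$ is nonincreasing in $\nu$. If $K\ge2$, then $S_{jj}$ is almost surely strictly decreasing in $b$.

*Proof.* **Step 1: Representation.** For $e\in\mathbb R^d$, write $S^{(s)}e=(P'^\top\zeta_s,\omega_s)$ with $\omega_s=\xi^\top\zeta_s$. Multiply the recursion for $S^{(s)}e$ by $[P'\ \xi]$, whose rows lie in the subspace. This gives
$$\zeta_{s+1}=(I-hM')\zeta_s+h[P'\ \xi]e-(\omega_{s+1}-\omega_s+hb\omega_s)\xi.\tag{5}$$
For $e=e_j$ it reads $\zeta_{s+1}=(I-hM')\zeta_s+h\theta_s\xi$. Thus $\zeta_s=f_s(M')\xi$, which gives both formulas. Substituting into the definition of $\theta_s$ yields
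$$(1+\nu)\theta_s=1-\sum_a\xi_a^2(b-m_a)f_s(m_a).$$
This determines $\theta_s$ recursively from the squares $\xi_a^2$.

**Step 2: Positivity.** By (4), $\alpha_s\in[0,1]$ is nonincreasing, and
$$\theta_s=\int(1-m/b)(1-hm)^sd\pi\le\alpha_s.$$
Both factors in the integrand are nonincreasing, so association gives $\theta_s\ge(1-\mathcal P_{jj})\alpha_s\ge0$.

**Step 3: Monotonicity.** Introduce the formal series $Z=\sum z_sX^s$ and $\Theta=\sum\theta_sX^s$, and put
$$H=\sum_a\frac{\xi_a^2}\nu\,\frac{hX}{1-(1-hm_a)X},\qquad E=b+\frac{K(1-X)}X.$$
Then $Z=\nu H\Theta$ and $\Theta=(1-X)^{-1}-EZ$. Hence $(1-X)\Theta=(1+\nu EH)^{-1}$, and differentiation gives
$$\nu\,\partial_\nu Z=(1-X)Z\Theta,\qquad\partial_bZ=-(1-X)Z^2.$$
By Step 2 the increments of $z_s$ are nonnegative. Comparing coefficients of $X^K$, we get
$$\nu\,\partial_\nu z_K=\sum_{s=1}^K(z_s-z_{s-1})\theta_{K-s}\le z_K,\qquad\partial_bz_K\le-z_1z_{K-1}.$$
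Since $z_1=h\mathcal P_{jj}>0$, both claims follow. ∎

### 4.5 Second-moment bound in the subspace

Our stability condition is
$$r\ge k+3,\qquad\tau\ell<1,\qquad\frac{r+2}{(1-\tau\ell)(r-k-2)}+\frac{6r+16}d\le2.\tag{C}$$
For $r\ge2k+7$, it holds for all large $d$ and all small $\tau\ell$. It does not involve $L$.

**Lemma 3.** Under Assumptions 1 and 3 and condition (C), every client satisfies $W_i\succeq(B_i+\frac2\rho I)^{-1}$ and $V_i\preceq2I$.

*Proof.* Put
$$\gamma=\frac d{(1-\tau\ell)(r-k-2)},\qquad\bar\rho=\frac{r+2}{d-r-4},\qquad D=\gamma\bar\rho.$$
Condition (C) gives $d>6r+16$ and $D+4\bar\rho\le2$. In particular $\gamma\le2/\rho$. We must bound
$$V_{jj}=\sum_l\frac{1+b_l}{w_l}\,\mathbb ES_{lj}^2.$$

**Step 1: Decay of the local residual.** By interlacing, $m_a\le\tau\ell$ for $a\le r-k$. Define
$$q=(1-\tau\ell)\sum_{a\le r-k}\xi_a^2,\qquad\beta=\frac{bq}{1+q}\le K,\qquad\bar\alpha_s=h\sum_{u<s}\alpha_u.$$
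By Lemma 2, $f_s\ge0$ on $[0,K]$. For $m\le\tau\ell$ and $s\le K$,
$$f_s(m)\ge(1-\tau\ell)\,h\sum_{u<s}\theta_u=(1-\tau\ell)(\bar\alpha_s-z_s).$$
Therefore $z_s\ge q(\bar\alpha_s-z_s)$, that is, $bz_s\ge\beta\bar\alpha_s$. It follows that $\bar\alpha_{s+1}\le(1-h\beta)\bar\alpha_s+h$, and so $\bar\alpha_K\le\phi(\beta)$. Using $\theta_u\le\alpha_u$, we obtain, for $s\le K$,
$$0\le f_s(m)\le\bar\alpha_K\le1/\beta,\qquad f_K(m)\le\phi(m)\bar\alpha_K\le\phi(m)\phi(\beta).\tag{6}$$
The bound on $f_K$ uses association in $u$, since $(1-hm)^{K-1-u}$ is nondecreasing and $\alpha_u$ is nonincreasing.

The law of $\xi$ gives, for every nonincreasing $\varphi\ge0$,
$$\mathbb E\frac b\beta=1+\frac{d-r}{(1-\tau\ell)(r-k-2)}\le\gamma,\qquad\mathbb E[\xi_a^2\varphi(\beta)]\le\frac{\mathbb E\varphi(\beta)}{d-r-2}.\tag{7}$$
The second bound is again association: $\xi_a^2$ and $\beta$ are nondecreasing in the squared Gaussian coordinates and in $1/\chi^2_{d-r}$.

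**Step 2: First moments.** We have $bS_{jj}=1-\alpha_K\ge1-\bar\alpha_K$ and $bS_{jj}\ge\beta\bar\alpha_K$. Together these give $S_{jj}\ge1/(b+b/\beta)$. By Jensen's inequality and (7), $w_j\ge1/(b+\gamma)$, which proves the first claim.

Next, apply association to the averaged measure $\mathbb E\pi$ in (4). Since $\int\phi\,d\pi=\bar\alpha_K$,
$$\mathbb E(S^2)_{jj}\le w_j\,\mathbb E\bar\alpha_K\le w_j\gamma/b.$$
Also $S^2\preceq S$, so $(1+b)\,\mathbb E(S^2)_{jj}/w_j\le1+\min\{b,\gamma\}$.

This argument applies to every coordinate, and also in dimension $d-1$ with the same $\gamma$. Summing there, and using $d(1+\tau\ell)\le\gamma(r-k-2)$, we get
$$\sum_{l\ne j}\frac{1+b_l}{w'_l}\,\mathbb E(S'^2)_{ll}\le d(1+\tau\ell)+k\gamma\le\gamma(r-2).\tag{8}$$

**Step 3: Comparing $w_l$ with $w'_l$.** Take $e=e_l$ in (5), with $l\ne j$. By symmetry of $S^{(s)}$, we have $\omega_s=\sum_ap_{la}\xi_af_s(m_a)$. Unroll (5), use $S_{ll}=p_l^\top\zeta_K$, and average over the signs of the $\xi_a$. The result is
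$$w'_l-w_l=\mathbb E\sum_ap_{la}^2\xi_a^2\sum_{s<K}(1-hm_a)^{K-1-s}\,(f_{s+1}-f_s+hbf_s)(m_a).$$
Here $f_{s+1}(m)-f_s(m)=h(\theta_s-mf_s(m))\le h$. By (6), the inner sum is at most $\phi(m_a)(1+b/\beta)$. Independence of $(\xi_a)_a$ from $P'$ and (7) now give
$$w_l\ge\frac{d-r-3-\gamma}{d-r-2}\,w'_l.\tag{9}$$
Since $D\le2$, the numerator is at least $(d-r-4)\,r/(r+2)$.

**Step 4: Off-diagonal terms.** Averaging over signs and using (6) and (7),
$$\mathbb ES_{lj}^2=\mathbb E\sum_ap_{la}^2\xi_a^2f_K(m_a)^2\le\mathbb E(S'^2)_{ll}\,\frac{\mathbb E\phi(\beta)^2}{d-r-2}.$$
By (1), $\phi(\beta)^2\le1/(1+(1-h)\beta)$, and this bound is concave and nondecreasing in $1/\beta$. With $u=(1-h)b/\gamma$, Jensen's inequality gives $\mathbb E\phi(\beta)^2\le1/(1+u)$. By (8) and (9),
$$\sum_{l\ne j}\frac{1+b_l}{w_l}\,\mathbb ES_{lj}^2\le\frac{\gamma(r-2)}{(d-r-3-\gamma)(1+u)}\le\frac D{1+u}.\tag{10}$$

**Step 5: The diagonal term.** We have $S_{jj}\le\mathcal P_{jj}\le\nu$. By (4) and concavity, $bS_{jj}\le\psi(b\nu)$.

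Let $\mathbb E^*$ be expectation with density $S_{jj}/w_j$. By Lemma 2(3), $\mathbb E[S_{jj}\mid\nu]/\nu$ is nonincreasing in $\nu$. Association under the size-biased law of $\nu$ gives $\mathbb E^*\nu\le\mathbb E\nu^2/\mathbb E\nu=\bar\rho$. Therefore
$$\frac{1+b}{w_j}\,\mathbb ES_{jj}^2\le\mathbb E^*[\nu+\psi(b\nu)]\le\bar\rho+\psi(b\bar\rho).$$
By (1), $\psi(m)\le hm+\frac{(1-h)m}{1+(1-h)m/2}$ for $m\le K$, and this is trivial for $m>K$. At $m=b\bar\rho$ we have $hm\le\bar\rho$ and $(1-h)m=Du\le2u$. As also $\psi\le1$, the diagonal term is at most $2\bar\rho+\min\{1,2u/(1+u)\}$.

**Step 6: Conclusion.** Adding (10),
$$V_{jj}\le2\bar\rho+\frac D{1+u}+\min\Big\{1,\frac{2u}{1+u}\Big\}.$$
Because $D\le2$, the right side is largest at $u=1$. Its value there is $2\bar\rho+D/2+1\le2$. ∎

### 4.6 Main convergence theorem

**Theorem 1.** Suppose Assumptions 1–3 and condition (C) hold, with $\eta_g=1$ and $\eta_l\le1/L$. Put
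$$\delta=\Big(\tau L+\frac3{\rho\tau\mu}\Big)^{-1},\qquad\Lambda=d(1+\tau L)\Big(\tau L+\frac2\rho\Big),\qquad G_0=\frac1N\sum_i\|v_i^0\|^2.$$
Then for all $N$, $K$ and $T$,
$$\mathbb E\|\nabla F(x^T)\|^2\le\Lambda\Big[(1-\delta)^TG_0+\frac{\sigma^2}{\delta NK}\Big].$$

*Proof.* **Step 1: Contraction.** For $b\in[\tau\mu,\tau L]$, the inequality $\tau\mu<1$ gives $(1+b)(b+2/\rho)/(2b)\le1/\delta$. By Lemma 3, $2B\succeq\delta\Gamma$ and $\operatorname{tr}\Gamma_i\le\Lambda$. Lemma 3 and (3) then yield $\mathcal T(\Gamma)\preceq(1-\delta)\Gamma$.

**Step 2: Noise.** From $S\preceq I$ and (4) we have $w_j\le\min\{1,1/b_j\}$. Hence $\Gamma\succeq I+B^2\succeq QQ^\top$.

**Step 3: Induction.** Let $\Sigma_t=\mathbb E\,v^tv^{t\top}$. Then $\Sigma_0\preceq NG_0\Gamma$, and (2) gives $\Sigma_{t+1}\preceq\mathcal T(\Sigma_t)+(\sigma^2/K)\Gamma$. Therefore $\Sigma_T\preceq C_T\Gamma$, where $C_T=(1-\delta)^TNG_0+\sigma^2/(\delta K)$. Since $\Gamma$ is block diagonal,
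$$\mathbb E\Big\|\frac1N\sum_iv_i^T\Big\|^2\le\frac{C_T}{N^2}\sum_i\operatorname{tr}\Gamma_i\le\frac{C_T\Lambda}N.\qquad∎$$

### 4.7 Accelerated-rate corollary

**Corollary 1.** Under Assumptions 1–3, let $3k+10\le r\le d/32$. Choose $\eta_g=1$, $\tau=\min\{1/(8\ell),(\rho\mu L)^{-1/2}\}$, $K\ge\max\{\tau L,\,2\Lambda\sigma^2/(\delta N\varepsilon)\}$ and $\eta_l=\tau/K$. Then $\mathbb E\|\nabla F(x^T)\|^2\le\varepsilon$ whenever
$$T\ge\Big(4\sqrt{\frac\kappa\rho}+\frac{24\,\ell}{\rho\mu}\Big)\log\frac{2\Lambda G_0}\varepsilon.$$

*Proof.* The sum in (C) is at most $\frac87\cdot\frac32+\frac{7.6}{32}<2$. The choice of $\tau$ gives $1/\delta\le4\sqrt{\kappa/\rho}+24\ell/(\rho\mu)$. Apply Theorem 1. ∎

## 5 Hard Instances

We test both conclusions on explicit problems. Throughout this section, gradients are exact and Assumption 3 holds.

### 5.1 Effect of the subspace dimension

Let $d=Nk$, let $\Pi_i$ project onto the $i$th block of $k$ coordinates, and set $A_i=\mu I+(L-\mu)\Pi_i$. This *block problem* satisfies Assumption 1 with $\ell=\mu$. Its global Hessian is a multiple of the identity.

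**Theorem 2.** Fix $k$, $r$ and $N>16k$. There is $\epsilon_0>0$ such that the following holds on the block problem whenever $\eta_g=1$, $\eta_l\le1/L$, $\tau\mu\le\epsilon_0$ and $\tau L\ge1/\epsilon_0$.

1. If $k+2\le r\le2k$, then for almost every initialization $(x^0,c_1^0,\dots,c_N^0)$,
$$\limsup_{t\to\infty}\big(\mathbb E\|\nabla F(x^t)\|^2\big)^{1/t}>1.$$
2. If $2r+2<k$ or $r=d$, then SSF converges linearly in mean square.

For any $4\le r\le2k$, part 1 with block size $\lceil r/2\rceil\le k$ gives divergent problems satisfying Assumption 1, with $d$ arbitrarily large and $\tau\ell$ arbitrarily small. So the threshold $2k+7$ cannot be lowered to $2k$.

*Proof.* All limits below are taken as $\tau\mu\to0$ and $\tau L\to\infty$. By (1), they are uniform in $K\ge\tau L$. Write $\Pi^\perp=I-\Pi$. Steps 1–4 prove part 1.

**Step 1: The limiting recursion.** The vector $(I+B)^{-1}v^t$ is multiplied in each round by $I-[(I+B)^{-1}Q][S(I+B)]$. The first bracket tends to
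$$\hat Q=\Pi^\perp(I-J)+\Pi J.$$
Write $\Pi_i=U_iU_i^\top$ with $U_i^\top U_i=I_k$, and let $C_i=U_i^\top\mathcal PU_i$. The singular value decomposition of $PU_i$ and (1) show that $S_i(I+B_i)$ tends to
$$\hat S_i=E_i+O_i,\qquad O_i=\mathcal PU_iC_i^{-1}U_i^\top,$$
where $E_i$ is the orthogonal projector onto $\operatorname{range}\mathcal P\cap\ker\Pi_i$. For $\tau\mu\le1$ they also give $\|S_i(I+B_i)\|\le2+\|C_i^{-1}\|^{1/2}$.

The spectrum of $C_i$ is distributed as that of $(H_1+H_2)^{-1}H_1$, where $H_1,H_2$ are independent $k\times k$ standard Wishart matrices with $r$ and $d-r$ degrees of freedom. Since $\mathbb EH_1^{-1}=I/(r-k-1)$,
$$\mathbb E\operatorname{tr}C_i^{-1}=k+\frac{k(d-r)}{r-k-1}<\infty.$$
By dominated convergence, the covariance map of $(I+B)^{-1}v^t$ tends to $\hat{\mathcal T}(X)=\mathbb E[(I-\hat Q\hat S)X(I-\hat Q\hat S)^\top]$.

**Step 2: Moments.** We have $\operatorname{tr}E_i=r-k$, $\Pi_iO_i=\Pi_i$ and $\operatorname{tr}O_iO_i^\top=\operatorname{tr}C_i^{-1}$. Put
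$$w=\frac{r-k}{d-k}\le\frac1{16k},\qquad\chi=\frac{k(1-w)}{r-k-1}\ge\frac{k-1/16}{k-1}.$$
Invariance under the orthogonal maps commuting with $\Pi_i$ gives
$$\hat W:=\mathbb E\hat S=\Pi+w\Pi^\perp,\qquad\mathbb E[\hat S\hat W^{-1}\hat S^\top]=\mathbb E[E/w+OO^\top]=\Pi+(1+\chi)\Pi^\perp.$$

The matrix $2\hat Q-I=(2\Pi-I)(2J-I)$ is orthogonal, so $\hat Q+\hat Q^\top=2\hat Q\hat Q^\top=2\hat Q^\top\hat Q$. Hence
$$\hat{\mathcal T}(\hat W^{-1})=\hat W^{-1}+\hat Q\big[(\chi-1)\Pi^\perp-\Pi\big]\hat Q^\top.\tag{11}$$
We will also use the decomposition $\hat{\mathcal T}(X)=MXM^\top+\hat Q\mathcal N(X)\hat Q^\top$, where
$$M=I-\hat Q\hat W,\qquad\mathcal N(X)=\mathbb E[(\hat S-\hat W)X(\hat S-\hat W)^\top].$$
The moments above give $\mathcal N(\hat W^{-1})\preceq(1+\chi)\Pi^\perp$.

**Step 3: A correction for the negative term in (11).** We claim that
$$Y:=\sum_{t\ge0}M^t\hat Q\Pi\hat Q^\top(M^t)^\top\preceq\frac3{16k}\hat W^{-1}.\tag{12}$$
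These matrices do not mix model coordinates. For one coordinate they act on $\mathbb R^N$, with $\Pi=oo^\top$ for the basis vector $o$ of the client that owns it. There $2\hat Q-I$ rotates the plane of $o$ and $\mathbf 1$ by twice the angle between them, and fixes its complement. Thus
$$u^\top\hat Qu=\|\hat Qu\|^2\ge\|u\|^2/N\qquad\text{for all }u\in\mathbb R^N.$$

Let $u_0=o$, $p_t=\hat Qu_t$ and $u_{t+1}=u_t-\hat Wp_t$. Then $p_{t+1}=Mp_t$, so this block of $Y$ is $\sum_tp_tp_t^\top$. Expanding and using $\hat W\preceq I$,
$$u_{t+1}^\top\hat W^{-1}u_{t+1}\le u_t^\top\hat W^{-1}u_t-\|p_t\|^2,\qquad p_{t+1}^\top\hat Wp_{t+1}\le p_t^\top\hat Wp_t-\tfrac1N\|\hat Wp_t\|^2.$$
All entries of $p_0$ equal $\pm1/N$. Summing over $t$ gives $\sum_t\|p_t\|^2\le1$ and $\sum_t\|\hat Wp_t\|^2\le1/N+w$. Since $\hat W\preceq\hat W^2+wI$,
$$\sum_tp_t^\top\hat Wp_t\le\frac1N+2w\le\frac3{16k}.$$
Now $pp^\top\preceq(p^\top\hat Wp)\hat W^{-1}$ proves (12).

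**Step 4: Growth.** Let $\Sigma=\hat W^{-1}-2Y$, which is positive definite by (12). From (11), (12) and $MYM^\top=Y-\hat Q\Pi\hat Q^\top$,
$$\hat{\mathcal T}(\Sigma)-\Sigma\succeq\hat Q\Big[\Pi+\Big(\chi-1-\frac{3(1+\chi)}{8k}\Big)\Pi^\perp\Big]\hat Q^\top.$$
The right side is positive definite, because $\hat Q$ is invertible and $\frac{\chi-1}{\chi+1}>\frac{15}{32k}>\frac3{8k}$. For small $\epsilon_0$ the strict inequality persists for the actual covariance map. Its $t$th iterate at $\Sigma$ therefore dominates $(1+c)^t\Sigma$ for some $c>0$.

Write $\Sigma$ as a finite sum of rank-one matrices. Since $\nabla F(x^t)$ is a nonzero linear function of the state, one of the corresponding initial vectors has growth rate at least $1+c$. The initial vectors with growth rate at most $1$ thus form a proper linear subspace. The map from initializations to $v^0$ is affine and onto, which proves part 1.

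**Step 5: Proof of part 2.** By Lemma 1 it suffices to show $V_i\preceq2I$. If $r=d$, then $V_i=\phi(B_i)+\psi(B_i)\preceq2I$.

Now let $2r+2<k$, drop the client index, and put $b=\tau L$ and $R=P^\top(P\Pi P^\top)^{-1}P$. By (1), $0\preceq bS\preceq R$ and $bS\to R$. The matrix $R$ depends only on the row space of $P$. Replacing $P$ by a Gaussian matrix gives
$$\mathbb ER=\frac rk\Pi+\frac r{k-r-1}\Pi^\perp.$$
Write $W=w_1\Pi+w_0\Pi^\perp$, so that $bW\to\mathbb ER$ and
$$V=\frac{1+\tau\mu}{bw_0}\,\mathbb E[bS\Pi^\perp S]+\frac{1+b}{b^2w_1}\,\mathbb E[b^2S\Pi S].$$
Both integrands are dominated by $R$, because $S^2\preceq S$ and $SBS\preceq S$. They tend to $0$ and to $R\Pi R=R$, respectively. Hence $V\to\Pi+\frac k{k-r-1}\Pi^\perp\prec2I$. ∎

### 5.2 Optimality of the rate

**Theorem 3.** Fix $\mu\le\ell\le L$, $k\ge1$ and $d\ge2r+4$. Fix any $K\ge1$, $\eta_l\le1/L$ and $\eta_g>0$. Suppose that, for some $\delta\in(0,1)$, SSF satisfies $\mathbb E\|\nabla F(x^t)\|^2=\mathcal O((1-\delta)^{2t})$ on every two-client problem obeying Assumption 1, from every initialization. Then
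$$\delta\le\min\Big\{\frac{4\rho\mu}\ell,\ 12\sqrt{\frac\rho\kappa}\Big\}.$$
If $\tau L\le1$, then also $\delta\le64/\kappa$.

*Proof.* The hypothesis implies $\|\mathbb E\nabla F(x^t)\|=\mathcal O((1-\delta)^t)$.

**Step 1: Equal Hessians.** If $A_1=A_2$, then (2) multiplies $\nabla F(x^t)$ by $I-\eta_gB_1S_1$. For $A_1=\ell I$ this matrix is $I-\eta_g\psi(\tau\ell)\mathcal P$, so convergence forces $\eta_g\psi(\tau\ell)<2$.

Next take $A_1=A_2=\operatorname{diag}(\mu,\ell,\dots,\ell)$. Then $Pe_1$ is an eigenvector of $PB_1P^\top$, with eigenvalue between $\tau\ell(1-\mathcal P_{11})$ and $\tau\ell$. Since $\psi$ is nondecreasing,
$$(W_1)_{11}\le\phi(\tau\ell)\,\mathbb E\frac{\mathcal P_{11}}{1-\mathcal P_{11}}=\frac{r\,\phi(\tau\ell)}{d-r-2}\le2\rho\,\phi(\tau\ell).$$
The first coordinate of the mean gradient is multiplied by $1-\eta_g\tau\mu(W_1)_{11}$ in each round. With $a_1=\eta_g\tau L$, we conclude that
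$$\delta\le2\rho\eta_g\tau\mu\,\phi(\tau\ell)\le\min\{4\rho\mu/\ell,\ 2\rho a_1/\kappa\}.\tag{13}$$
If $\kappa<2$, this proves all the claims. So assume $\kappa\ge2$.

**Step 2: A slow control-variate mode.** Take $A_1=\operatorname{diag}(L,\mu,\dots,\mu)$ and $A_2=\operatorname{diag}(L/2,\mu,\dots,\mu)$. Put $a_2=a_1/2$, $\omega_i=(W_i)_{11}$ and $\omega=\max_i\omega_i$. The first coordinates of $\mathbb Ev_1^t$ and $\mathbb Ev_2^t$ evolve by $I-H$, where
$$H=\frac12\begin{pmatrix}a_1+1&a_1-1\\a_2-1&a_2+1\end{pmatrix}\begin{pmatrix}\omega_1&0\\0&\omega_2\end{pmatrix}.$$
We have $\det H=\frac12\omega_1\omega_2(a_1+a_2)$ and $\operatorname{tr}H\ge\frac12(a_1\omega_1+a_2\omega_2)\ge a_1\omega/4$.

If $K\ge2$, Lemma 2(3) gives $\omega_1\ne\omega_2$, so $(1,1)H(1,-1)^\top\ne0$. Two successive averages then determine this two-dimensional state. Hence both eigenvalues of $I-H$ have modulus at most $1-\delta$. One eigenvalue of $H$ has modulus at most $2\det H/\operatorname{tr}H\le2\omega$, so $\delta\le2\omega$.

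If $K=1$, then $\omega_1=\omega_2=\rho$. The eigenvalues of $I-H$ are $1-\rho$ and the multiplier of the average, and (13) gives $\delta\le4\omega$.

**Step 3: Combining the bounds.** In both cases the eigenvalues of $I-H$ lie in the unit disc. Thus $\operatorname{tr}H\le4$, which gives $a_1\omega\le16$ and $\delta\le64/a_1$. Multiplying by the second bound in (13) yields $\delta^2\le128\rho/\kappa$.

If $\tau L\le1$, then (1) gives $\omega\ge\rho/2$. Hence $a_1\le32/\rho$, and (13) gives $\delta\le64/\kappa$. ∎

## 6 Conclusion

For quadratic losses in high dimension, the subspace size that SSF needs for long local training is twice the number of high-curvature directions of a single client, up to an additive constant. Modestly above this size, local steps replace the dependence on $\kappa$ by $\sqrt{\kappa d/r}$, and this order is optimal for the method.

The results assume Haar subspaces and full participation, and divergence is proved in mean square. We have not optimized the prefactor $\Lambda$ or the noise term. The six values $2k+1\le r\le2k+6$ and subspaces with $r$ above roughly $d/6$ are not settled. Whether the same threshold holds for non-quadratic losses, such as logistic regression with $k$ samples per client, remains open.
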